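\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Absolute monotonicity in the entropy variable:\\
Tops{\o}e's ratio and Mrs.\ Gerber's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand\HH{\mathcal H}
\newcommand\al{\alpha}
\newcommand\la{\lambda}
\newcommand\La{\Lambda}
\newcommand\de{\delta}
\newcommand\ep{\varepsilon}
\newcommand\ka{\kappa}
\newcommand\si{\sigma}
\newcommand\Ga{\Gamma}
\newcommand\Om{\Omega}
\newcommand\E{\operatorname{\mathsf E}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
Let $H$ be the binary entropy function. By results of van de Graaf and
Pinelis, Tops{\o}e's ratio $\ln(H(p)/\ln2)/\ln(4p(1-p))$, expanded in
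powers of $(1-2p)^2$, generates a Hausdorff moment sequence. We prove the
stronger statement that this remains true in powers of $1-H(p)/\ln2$.
In the same variable, Mrs.\ Gerber's lemma turns out to hold to all orders:
\begin{equation*}
(-1)^k\frac{d^k}{du^k}\,H\bigl(\ep+(1-2\ep)H^{-1}(u)\bigr)>0
\end{equation*}
for all $\ep\in(0,1/2)$, $u\in(0,\ln2)$, and integers $k\ge2$.
The case $k=2$ is the convexity lemma of Wyner and Ziv. Both proofs move
the Lagrange inversion integral to a curve on which an analytic
continuation of the entropy is real.
\end{abstract}

Let $L:=\ln2$ and $H(p):=-p\ln p-(1-p)\ln(1-p)$. Consider the functions
\begin{equation*}
R(p):=\frac{\ln\bigl(H(p)/L\bigr)}{\ln\bigl(4p(1-p)\bigr)}
\quad\text{and}\quad
C(p):=1-\frac{H(p)}L
\end{equation*}
on $[0,1]$, defined by continuity where necessary. These are Tops{\o}e's
entropy ratio and the capacity of the binary symmetric channel.
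Let $H^{-1}\colon[0,L]\to[0,1/2]$ and $P\colon[0,1]\to[0,1/2]$ be the
inverses of the restrictions of $H$ and $C$ to $[0,1/2]$.

Let $\HH$ be the set of generating functions of Hausdorff moment sequences,
that is, of the functions $c\mapsto\int_{[0,1]}(1-ct)^{-1}\,\eta(dt)$ on
$[0,1)$ with $\eta$ a finite positive Borel measure. As a function of
$(1-2p)^2$, the ratio $R(p)$ is in $\HH$ \cite{deGraaf,pin26}.
That variable is $1$ minus the quantity under the logarithm in the
denominator of $R$. We ask what happens if the variable is taken from the
numerator instead, so that the expansions are in powers of $C(p)$.

\begin{theorem}\label{thm:moments}
There is a Borel probability measure $\ka$ on $(0,1)$ such that
\begin{equation}\label{eq:product}
4p(1-p)=(1-c)\exp\int_{(0,1)}\ln(1-ct)\,\ka(dt)
\end{equation}
for all $c\in[0,1)$, where $p=P(c)$. Moreover, each of the four functions
\begin{equation}\label{eq:four}
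R(p),\quad \frac{2Lc-(1-2p)^2}{c^2},\quad
\frac{1-2\sqrt{p(1-p)}}c,\quad \frac{1-2p}c\,\ln\frac{1-p}p
\end{equation}
of $c$, extended to $c=0$ by continuity, is in $\HH$, and all of its
Maclaurin coefficients are strictly positive.
\end{theorem}

The best known convexity statement in this variable is Mrs.\ Gerber's lemma.
For $\ep\in(0,1/2)$ and $c\in[0,1]$, let
\begin{equation*}
\rho:=1-2\ep\quad\text{and}\quad M(c):=C\bigl(\ep+\rho P(c)\bigr).
\end{equation*}
Thus, $M(c)$ is the capacity of a binary symmetric channel of capacity $c$
followed by one with crossover probability $\ep$. The lemma says that $M$ is
concave. Like the convexity of $R$, this is one of infinitely many
inequalities.

\begin{theorem}\label{thm:gerber}
For each $\ep\in(0,1/2)$, there are strictly positive $\mu_2,\mu_3,\ldots$
such that
\begin{equation}\label{eq:M=}
M(c)=\rho^2c-\sum_{n\ge2}\mu_nc^n
\end{equation}
for $c\in[0,1]$. So, $-M''$ is absolutely monotone on $[0,1)$, and
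\begin{equation}\label{eq:signs}
(-1)^k\frac{d^k}{du^k}\,H\bigl(\ep+\rho H^{-1}(u)\bigr)>0
\end{equation}
for all integers $k\ge2$ and all $u\in(0,L)$. However,
$(\mu_{n+2})_{n\ge0}$ is not a Hausdorff moment sequence for any
$\ep\in(0,1/2)$.
\end{theorem}

For illustration, with $y:=2Lc$ and $\tau:=\rho^2$, we have
\begin{align}
(1-2P(c))^2&=y-\frac{y^2}6-\frac{y^3}{90}-\frac{5y^4}{1512}-\cdots,
\label{eq:reversion}\\
2LM(c)&=\tau y-\tau(1-\tau)\Bigl(\frac{y^2}6+\frac{1+6\tau}{90}\,y^3
+\frac{25+18\tau+270\tau^2}{7560}\,y^4+\cdots\Bigr).\notag
\end{align}
By Theorem~\ref{thm:moments}, all coefficients in \eqref{eq:reversion} after
the first are negative.

The convexity of $R$ was conjectured by Tops{\o}e
\cite[Conjecture~6.2]{topsoe01} and proved by van de Graaf \cite{deGraaf},
who used Pick functions, as Berg \cite{berg} had done for another conjecture
of Tops{\o}e. Pinelis \cite{pin26} obtained the moment property of $R$ from a
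quotient criterion. Theorem~\ref{thm:moments} implies that property; see the
remark at the end of Section~\ref{sec:moments}.

In the variable $c$, the earlier results known to us concern derivatives of
order at most three. The concavity of $M$ is due to Wyner and Ziv
\cite{wynerZiv}; see Cheng \cite{cheng} for a short proof and a
generalization. The last two functions in \eqref{eq:four} appear in nonlinear
logarithmic Sobolev inequalities on the Hamming cube. Samorodnitsky
\cite[Theorem~1.2]{sam} proved that the third function is increasing and
convex. For $c$ times the fourth function, convexity was proved by Polyanskiy
and Samorodnitsky \cite{polSam}, and the positivity of the third derivative
by Chen et al.\ \cite[Section~S.26.1.4]{chen}.
Theorems~\ref{thm:moments} and~\ref{thm:gerber} extend these facts to all
orders.

The idea of finding the signs of the coefficients of an inverse function by
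deforming the Lagrange integral was used by Haagerup \cite{haagerup}. Here
the contour is pushed through the branch cut of the entropy onto a curve of
steepest descent. For Theorem~\ref{thm:moments}, the resulting integrand is
positive. For Theorem~\ref{thm:gerber}, a second branch point adds an
oscillating term, which we show to be dominated by the main one.

\section{A curve lemma}

All logarithms and arguments are principal. For complex $z$ with $\Re z>0$,
let
\begin{gather*}
g(z):=(1+z)\ln(1+z)-z\ln z=1+\int_0^1\ln(z+u)\,du,\\
w(z):=1+\frac{g(z)+i\pi z}L.
\end{gather*}
Then $w(z)\to1$ as $z\to0$, and $w(z)\sim i\pi z/L$ as $z\to\infty$.
We write $z=a-ib$ and work in the quadrant
$Q:=\{a-ib\colon a>0,\ b\ge0\}$. Since $Lw'(z)=\ln(1+1/z)+i\pi$, on $Q$ we
have
\begin{equation}\label{eq:w'}
0<L\Re w'\le\ln\Bigl(1+\frac1{|z|}\Bigr)\quad\text{and}\quad
\pi\le L\Im w'<\frac{3\pi}2.
\end{equation}
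Hence $\Re w$ increases in both $a$ and $b$, whereas $\Im w$ increases in $a$
and decreases in $b$. In particular, $\Re w>1$ on $Q$. Let
\begin{equation*}
\Ga:=\{z\in Q\colon\Im w(z)=0\}.
\end{equation*}
Explicitly, the equation of $\Ga$ is
\begin{equation}\label{eq:curve}
\pi a=\int_a^{a+1}\arctan\frac bu\,du.
\end{equation}

\begin{lemma}\label{lem:curve}
The set $\Ga$ is a smooth curve $a=\al(b)$, $b\in(0,\infty)$, where $\al$
strictly increases from $0$ to $1/2$. As $b$ increases along $\Ga$,
\begin{enumerate}
\item[\textup{(i)}] $\chi:=-\frac1\pi\bigl(\arg z+\arg(1+z)\bigr)$ increases
from $0$ to $1$;
\item[\textup{(ii)}] $w$ increases from $1$ to $\infty$, and
$w\le\exp\bigl(\frac{11}4\sqrt b\,\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The left side of \eqref{eq:curve} minus the right side is $L\Im w$. It is
positive if $b=0$. For fixed $b>0$, it is negative for $a$ near $0$, positive
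for $a\ge1/2$, and strictly increasing in $a$. So, it has exactly one zero
$\al(b)$, which lies in $(0,1/2)$. By the implicit function theorem, on $\Ga$
we have
\begin{equation}\label{eq:dw/db}
\al'(b)=\frac{\Re w'}{\Im w'}>0\quad\text{and}\quad
\frac{dw}{db}=\Im w'+\frac{(\Re w')^2}{\Im w'}>0.
\end{equation}
Passing to the limits in \eqref{eq:curve}, we get $\al(0+)=0$ and
$\al(\infty)=1/2$. Thus, $w$ increases from $1$ to $\infty$.

As $b\downarrow0$, we have $\Re w'\to\infty$. Hence $\al'(b)\to\infty$, so
that $b/\al(b)\to0$ and $\chi\to0$. Also, $\chi\to1$ as $b\to\infty$, because
$\al$ is bounded. Next, the identity
\begin{equation*}
zw'(z)=w(z)-1-\frac{\ln(1+z)}L
\end{equation*}
shows that $\Im(zw')=-\arg(1+z)/L>0$ on $\Ga$. By \eqref{eq:w'}, we then also
have $\Im((1+z)w')>0$. Therefore,
\begin{equation*}
\frac{d\chi}{dw}=-\frac1\pi\Im\Bigl(\frac1{zw'}+\frac1{(1+z)w'}\Bigr)>0,
\end{equation*}
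which proves (i).

It remains to bound $w$. The inequality $\ln v\le4v^{1/4}/e$ gives
\begin{equation*}
\ln^2\Bigl(1+\frac1b\Bigr)\le\frac{16}{e^2}\sqrt{1+\frac1b}
\le\frac{16}{e^2}\Bigl(\frac1{\sqrt b}+\frac{\sqrt b}2\Bigr).
\end{equation*}
Note that $16/(\pi e^2)<0.69<L$ and $3\pi/(2L)<6.8$. So, by \eqref{eq:w'} and
\eqref{eq:dw/db}, we have $dw/db\le6.8+1/\sqrt b+\sqrt b/2$. With
$\si:=\sqrt b$, it follows that $w\le1+2\si+6.8\si^2+\si^3/3$. Bounding the
exponential from below by its cubic Taylor polynomial, we get
\begin{equation*}
e^{11\si/4}-w\ge\si\,(0.75-3.02\si+3.13\si^2)>0,
\end{equation*}
because $3.02^2<4\cdot0.75\cdot3.13$.
\end{proof}

\section{The moment representations}\label{sec:moments}

\paragraph{The inversion formula.}
For $s\in\Om:=\mathbb C\setminus[1,\infty)$, let
\begin{equation*}
K(s):=\frac1L\int_0^1\frac{s(1-t)}{1-st^2}\,dt.
\end{equation*}
Comparing Maclaurin series, we see that
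\begin{equation}\label{eq:K}
2LK(x^2)=(1+x)\ln(1+x)+(1-x)\ln(1-x)
\end{equation}
whenever $x^2\in\Om$. So, $C(p)=K((1-2p)^2)$. The sign of $\Im K(s)$ is that
of $\Im s$. Also, $K'>0$ on $(-\infty,1)$ and $K(1-)=1$. Hence $K$ maps $\Om$
into $\Om$, its only zero is the simple one at $0$, and the inverse function
$K^{-1}(c)=(1-2P(c))^2$ is real analytic on $[0,1)$.

By \eqref{eq:K}, we have $K(s)\to1$ as $s\to1$, and
$|K(s)|\sim\pi|s|^{1/2}/(2L)$ and $K'(s)=O(|s|^{-1/2})$ as $s\to\infty$ in
$\Om$. On the upper edge of the cut,
\begin{equation*}
K\bigl((1+2t)^2+i0\bigr)=w(t)
\end{equation*}
for $t>0$, as was noted in \cite[Lemma~4]{deGraaf}.

Let $f$ be analytic on $\Om$ and real on $(-\infty,1)$, and let $f_n$ be the
coefficient of $c^n$ in $f(K^{-1}(c))$. By Lagrange's formula, for $n\ge1$,
\begin{equation}\label{eq:lagrange}
nf_n=\frac1{2\pi i}\oint\frac{f'(s)}{K(s)^n}\,ds,
\end{equation}
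the integral being over a small circle around $0$. Since $K$ has no other
zeros, this circle may be replaced by a keyhole contour around $[1,\infty)$.
The contour consists of a large circle, a small clockwise circle around $1$,
and the two edges of the cut. By symmetry, the two edges together contribute
$1/\pi$ times the imaginary part of the integral along the upper edge.

\paragraph{The product formula.}
Take $f(s)=-\ln(1-s)$. In the limit, the large circle contributes $0$ and the
small one contributes $1$. The substitution $s=(1+2t)^2$ gives
\begin{equation*}
nf_n=1-\frac1\pi\int_0^\infty\Im\bigl(w(t)^{-n}\bigr)
\Bigl(\frac1t+\frac1{1+t}\Bigr)dt.
\end{equation*}
We now move the path from $(0,\infty)$ to $\Ga$, within $Q$. Consider the
integral of $w(z)^{-n}\bigl(\frac1z+\frac1{1+z}\bigr)$ over the arc of the
circle $|z|=r$ between the two paths. It is $O(r^{-n})$ as $r\to\infty$. It
also tends to $0$ as $r\downarrow0$, because the angle of the arc tends to
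$0$ by Lemma~\ref{lem:curve}(i). Since $w$ is real on $\Ga$, we obtain
\begin{equation*}
nf_n=1+\int_\Ga w^{-n}\,d\chi=1+\int_{(0,1)}t^n\,\ka(dt),
\end{equation*}
where $\ka$ is the image of $d\chi$ under the map $1/w$. By
Lemma~\ref{lem:curve}, $\ka$ is a probability measure on $(0,1)$. Multiplying
by $c^n/n$ and summing over $n\ge1$, we get \eqref{eq:product} for small $c$,
and then for all $c\in[0,1)$ by analyticity.

\paragraph{The four functions.}
We use two known facts. Say that $F$ is a Pick function on $\Om$ if $F$ is
analytic on $\Om$, real on $(-\infty,1)$, and $\Im F\ge0$ in the upper
half-plane.
\begin{enumerate}
\item[(A)] \cite[Theorem~1.10]{rss}, \cite[Lemma~1]{pin26}.
If $\phi$ and $\psi$ are positive integrable functions on $[0,1]$ and
$\phi/\psi$ is nondecreasing, then the quotient of
$\int_0^1\frac{\phi(u)\,du}{1-cu}$ by $\int_0^1\frac{\psi(u)\,du}{1-cu}$ is
in $\HH$.
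\item[(B)] \cite[Theorem~1]{liuPego}.
The following are equivalent for a function $S$ analytic on $[0,1)$:
$S\in\HH$; $S$ extends to a Pick function on $\Om$ that is nonnegative on
$(-\infty,1)$; $cS(c)$ extends to a Pick function on $\Om$.
\end{enumerate}

Let $p=P(c)$. Since $-\ln(1-ct)=c\int_0^t\frac{du}{1-cu}$, formula
\eqref{eq:product} gives
\begin{equation*}
V(c):=-\frac{\ln(4p(1-p))}c=\int_0^1\frac{\psi(u)\,du}{1-cu},
\quad\text{where}\quad\psi(u):=1+\ka((u,1)).
\end{equation*}
The function $\psi$ is nonincreasing, and $R(p)$ is the quotient of
$\int_0^1\frac{du}{1-cu}$ by $V(c)$. So, the first function in
\eqref{eq:four} is in $\HH$, by (A). By \eqref{eq:K}, the fourth function
equals $2L+V(c)$ and hence is in $\HH$ too.

For a probability measure $\nu$ on $[0,1]$ and $c\in\Om$, let
\begin{equation*}
Y_\nu(c):=\exp\int_{[0,1]}\ln(1-ct)\,\nu(dt)\quad\text{and}\quad
S_\nu(c):=\frac{1-Y_\nu(c)}c.
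\end{equation*}
If $\Im c>0$, then the imaginary part of this integral is in $[-\pi,0]$. So,
$1-Y_\nu$ is a Pick function on $\Om$ vanishing at $0$, and $S_\nu\in\HH$ by
(B). If $\nu$ is the average of $\ka$ and the unit mass at $1$, then $S_\nu$
is the third function in \eqref{eq:four}, by \eqref{eq:product}.

Next, let $\eta$ be the measure that represents $S_\ka$. Using
\eqref{eq:product} again, we get
\begin{equation*}
(1-2p)^2=c+c(1-c)S_\ka(c)
=\bigl(1+S_\ka(0)\bigr)c-c^2\int_{[0,1]}\frac{(1-t)\,\eta(dt)}{1-ct}.
\end{equation*}
Here $1+S_\ka(0)=1/K'(0)=2L$. Thus, the second function is in $\HH$.

As observed in \cite{pin26}, a nonconstant member of $\HH$ has strictly
positive coefficients, since its measure is not concentrated at $0$. The four
functions have the values $1/(2L)$, $2L^2/3$, $L$, $4L$ at $c=0$ and the
limits $1$, $2L-1$, $1$, $\infty$ as $c\uparrow1$. So, none of them is
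constant, and Theorem~\ref{thm:moments} is proved.

\paragraph{Remark.}
If $S\in\HH$, then $S\circ K\in\HH$, by (B). Therefore,
Theorem~\ref{thm:moments} implies the result of \cite{deGraaf,pin26} that $R$
is in $\HH$ as a function of $s=(1-2p)^2$. There is no such implication in
the other direction. For $t\in(0,1/6)$, the function $s\mapsto1/(1-ts)$ is in
$\HH$, but by \eqref{eq:reversion} its expansion in powers of $c$ has a
negative coefficient of $c^2$.

\section{The coefficients of Mrs.\ Gerber's function}

Fix $\ep\in(0,1/2)$ and an integer $n\ge2$, and let
\begin{equation*}
\de:=\frac{1-\rho}{2\rho},\qquad m:=n-1,\qquad
r_0:=|w(\de)|,\qquad\theta:=\arg w(\de).
\end{equation*}
Then $\de>0$, $1+2\de=1/\rho$, and $\theta\in(0,\pi/2)$. For $t>0$, the
function
\begin{equation}\label{eq:arg}
\arg w(t)=\arctan\frac{\pi t}{L+g(t)}
\end{equation}
has a positive derivative, since $L+g(t)-tg'(t)=L+\ln(1+t)>0$.

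\paragraph{The main term and the oscillating term.}
We have $M(c)=f(K^{-1}(c))$ with $f(s):=K(\rho^2s)$. So, $M(0)=0$ and
$M'(0)=\rho^2$. Let $\mu_n:=-f_n$. By \eqref{eq:K}, the substitution
$s=(1+2z)^2$ gives
\begin{equation*}
f'(s)\,ds=\frac\rho L\,\La(z)\,dz,\quad\text{where}\quad
\La(z):=\ln(1+\de+z)-\ln(\de-z).
\end{equation*}
In \eqref{eq:lagrange}, the large circle contributes $0$ in the limit,
because $n\ge2$. So does the small one, and the logarithmic singularity at
$z=\de$ is integrable. Thus,
\begin{equation*}
-\frac{\pi Ln}\rho\,\mu_n=\Im\int_0^\infty\La(t+i0)\,w(t)^{-n}\,dt.
\end{equation*}
The difference $\La(t+i0)-\La(t-i0)$ equals $0$ for $t\in(0,\de)$ and
$2\pi i$ for $t>\de$. In the lower half-plane, $\La$ is analytic, and it is
bounded near $0$ and $\infty$. So, the integral of $\La(t-i0)w(t)^{-n}$ can
be moved to $\Ga$. This gives
\begin{equation}\label{eq:mu=}
\frac{\pi Ln}\rho\,\mu_n=I-2\pi\Re T,
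\end{equation}
where
\begin{equation*}
I:=-\int_\Ga w^{-n}\,\Im\bigl(\La(z)\,dz\bigr)\quad\text{and}\quad
T:=\int_\de^\infty w(t)^{-n}\,dt.
\end{equation*}

For $z=a-ib\in Q$ with $b>0$, let
\begin{equation*}
J:=\int_{\de-a}^{\de+1+a}\arg(u+ib)\,du.
\end{equation*}
Then $\partial J/\partial a=-\Im\La$ and $\partial J/\partial b=\Re\La$, so
that $dJ=-\Im(\La\,dz)$. On $\Ga$ we have $0<J<2\pi$, and $J\to0$ as $z\to0$.
Integrating by parts, we get
\begin{equation}\label{eq:I=}
I=\int_\Ga J\,d(-w^{-n})>0,
\end{equation}
where $d(-w^{-n})$ is a probability measure on $\Ga$, by
Lemma~\ref{lem:curve}(ii).

\paragraph{Two lower bounds on $J$.}
On $\Ga$, the integral of $\arg(u+ib)$ over $u\in[-a,a]$ equals $\pi a$ by
symmetry. The integral over $[a,a+1]$ also equals $\pi a$, by
\eqref{eq:curve}. The integral over $[-a,\de-a]$ is less than $\pi\de$.
Therefore,
\begin{equation}\label{eq:J1}
J>2\pi\max(a-\de,0).
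\end{equation}
Also, $\arctan(b/u)$ is convex in $u>0$, and hence
\begin{equation}\label{eq:J2}
J\ge\int_\de^{\de+1}\arctan\frac bu\,du\ge\arctan\frac b{\de+1/2}
=\arctan(2\rho b).
\end{equation}

\paragraph{A path of constant phase.}
Let $z(r)$, for $r\ge r_0$, be the solution of
\begin{equation*}
z'(r)=\frac{e^{i\theta}}{w'(z(r))},\qquad z(r_0)=\de,
\end{equation*}
so that $w(z(r))=re^{i\theta}$. The derivative of \eqref{eq:arg} is positive,
which means that $\arg w'(\de)>\theta$. So, the path starts into the interior
of $Q$. As long as it is in $Q$, we have $\Re z'>0$ and $|z'|\le L/\pi$, by
\eqref{eq:w'}. It cannot return to the real axis, since $\arg w(t)>\theta$
for $t>\de$. Hence the path is defined for all $r\ge r_0$, stays in $Q$, and
tends to $\infty$. By Cauchy's theorem,
\begin{equation}\label{eq:T=}
T=e^{-im\theta}\int_{r_0}^\infty\frac{dr}{r^n\,w'(z(r))},
\quad\text{so that}\quad
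2\pi|T|\le\frac{2L}{m\,r_0^m}.
\end{equation}

The next lemma shows that this bound is small once $m\theta$ exceeds $\pi$.

\begin{lemma}\label{lem:damping}
If $m\theta>\pi$, then
\begin{equation*}
m\,r_0^m\ge2.7\,\frac{n^2}\rho\quad\text{and}\quad
\frac\rho{n^2}\le\frac1{32}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:damping}]
Since $\theta<\pi/2$, we have $m\ge3$. Let $A:=\Re w(\de)=1+g(\de)/L$. The
function $g$ is increasing and concave on $(0,\infty)$, with $g(0+)=0$ and
$L+g(1/2)=\frac32\ln3\in(1.64,1.65)$.

Suppose first that $\de\ge1/2$. Then $\rho\le1/2$ and $n\ge4$, which gives
the second inequality. Moreover,
\begin{equation*}
r_0^2=A^2+\frac{\pi^2\de^2}{L^2}\ge5(1+4\de^2)
\ge\max\Bigl(10,\frac5{2\rho^2}\Bigr).
\end{equation*}
Hence $\rho r_0^m\ge10\sqrt{5/2}\cdot3^{m-3}>14.4\cdot3^{m-3}
\ge2.7(m+1)^2/m$.

Suppose now that $\de<1/2$. Then $\tan\theta<\pi/(3\ln3)<1$ by
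\eqref{eq:arg}. So, $\theta<\pi/4$ and $m\ge5$, which again gives the second
inequality. We bound the two factors in $r_0^m=A^m(\cos\theta)^{-m}$
separately.

Let $q:=g(\de)/\de=L(A-1)/\de$. Then
\begin{equation*}
q\ge2g(1/2)>1.9\quad\text{and}\quad\de e^q=(1+\de)^{1+1/\de}>e.
\end{equation*}
Next, $m>\pi/\tan\theta=LA/\de=:m_0$. The inequality $\ln A\ge2(A-1)/(A+1)$
can be rewritten as $m_0\ln A\ge q(1+\frac12\ln A)$. In particular,
$m_0\ln A>1$, so that $A^v/v$ increases in $v\ge m_0$. Thus,
\begin{equation*}
\frac{A^m}m\ge\frac{A^{m_0}}{m_0}\ge\frac{\de e^qA^{q/2}}{LA}
\ge\frac eL\,A^{q/2-1}\ge\frac eL\,e^{-0.15\de}.
\end{equation*}
The last step is clear if $q\ge2$. If $q<2$, it holds because $1-q/2<0.05$
and $\ln A\le q\de/L<3\de$.

Since $\theta<\pi/4$ and $LA<1.65$, we have
$\theta\ge\frac\pi4\tan\theta\ge\pi^2\de/6.6$. Hence
\begin{equation*}
(\cos\theta)^{-m}\ge e^{m\theta^2/2}\ge e^{\pi\theta/2}\ge e^{2.3\de}.
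\end{equation*}
Consequently, $r_0^m\ge(e/L)\,me^{2\de}\ge(e/L)\,m/\rho$. It remains to note
that $e/L>3.9>2.7\,(6/5)^2\ge2.7\,n^2/m^2$.
\end{proof}

\section{Strict positivity and consequences}

In view of \eqref{eq:mu=}, the inequality $\mu_n>0$ means that $2\pi\Re T<I$.
We prove this in three cases.

\paragraph{Case 1: $n\theta\le\pi$.}
Replace the path in the definition of $T$ by the one that goes from $\de$
vertically down to $\Ga$ and then follows $\Ga$ to $\infty$. If $\de\ge1/2$,
then the vertical ray does not meet $\Ga$, and we use the whole ray.

Along the vertical part, $\Re w$ increases, while $\Im w$ decreases and
remains nonnegative. So, there $0\le n\arg w\le n\theta\le\pi$, whence
$\Re(w^{-n}\,dz)=\Im(w^{-n})\,db\le0$. Along $\Ga$ we have
$\Re(w^{-n}\,dz)=w^{-n}\,da$. Therefore,
\begin{equation*}
2\pi\Re T\le2\pi\int_{\Ga\cap\{a\ge\de\}}w^{-n}\,da
=\int_\Ga2\pi\max(a-\de,0)\,d(-w^{-n})<I,
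\end{equation*}
by \eqref{eq:I=} and \eqref{eq:J1}.

\paragraph{Case 2: $m\theta\le\pi<n\theta$.}
Here $m\theta=n\theta-\theta\in(\pi/2,\pi]$. Since $\arg w'\in(0,\pi/2)$ on
$Q$, the real part of $e^{-im\theta}/w'$ is negative. So, $\Re T<0<I$, by
\eqref{eq:T=} and \eqref{eq:I=}.

\paragraph{Case 3: $m\theta>\pi$.}
By \eqref{eq:T=} and Lemma~\ref{lem:damping},
\begin{equation*}
2\pi|T|\le\frac{2L}{2.7}\,\frac\rho{n^2}<0.52\,\frac\rho{n^2}.
\end{equation*}
Let $\la:=11n/4$. By \eqref{eq:I=}, \eqref{eq:J2}, integration by parts, and
Lemma~\ref{lem:curve}(ii),
\begin{align*}
I\ge\int_\Ga\frac{2\rho\,db}{w^n(1+4\rho^2b^2)}
&\ge2\rho\int_0^\infty e^{-\la\sqrt b}\,(1-4\rho^2b^2)\,db\\
&=\frac{4\rho}{\la^2}\Bigl(1-\frac{480\rho^2}{\la^4}\Bigr).
\end{align*}
The second inequality in Lemma~\ref{lem:damping} gives
$480\rho^2/\la^4\le120/11^4<0.01$. Hence
\begin{equation*}
I>0.99\cdot\frac{64}{121}\,\frac\rho{n^2}>0.52\,\frac\rho{n^2}>2\pi|T|.
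\end{equation*}

\paragraph{Completion of the proof of Theorem~\ref{thm:gerber}.}
We have shown that $\mu_n>0$ for all $n\ge2$. Since $M$ is real analytic on
$[0,1)$, Pringsheim's theorem implies that the series in \eqref{eq:M=}
converges to $M$ on $[0,1)$. Monotone convergence extends this to $c=1$.
Because $H(\ep+\rho H^{-1}(u))=L-LM(1-u/L)$, termwise differentiation yields
\eqref{eq:signs}.

Finally, suppose that $(\mu_{n+2})_{n\ge0}$ is a Hausdorff moment sequence.
Then $M$ extends analytically to $\Om$. Since $K(\Om)\subset\Om$, the
identity
\begin{equation*}
M'(K(s))\,K'(s)=\rho^2K'(\rho^2s)
\end{equation*}
holds for all $s\in\Om$. Let $s\to1/\rho^2$ from the upper half-plane. Then
$K(s)$ tends to the nonreal number $w(\de)$, and the left side stays bounded.
The right side is unbounded, by \eqref{eq:K}. This contradiction finishes the
proof.

\paragraph{Mrs.\ Gerber's lemma with higher moments.}
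Let $X$ be a random variable with values in $\{0,1\}$, and let $U$ be any
random variable. Let $Y$ be obtained by flipping $X$ with probability
$\ep\in(0,1/2)$, independently of $(X,U)$. Let
$\xi:=C(\mathsf P(X=1\mid U))$. The conditional entropies, in nats, are then
\begin{equation*}
H(X\mid U)=L-L\E\xi\quad\text{and}\quad H(Y\mid U)=L-L\E M(\xi).
\end{equation*}
The usual conditional form of Mrs.\ Gerber's lemma is the inequality
$\E M(\xi)\le M(\E\xi)$. It is the case $k=1$ of part (ii) below.

\begin{corollary}\label{cor:moments}
Let $m_j:=\E\xi^j$, and suppose that $m_1>0$.
\begin{enumerate}
\item[\textup{(i)}] We have
\begin{equation*}
\E M(\xi)\le\frac{m_1^2}{m_2}\,M\Bigl(\frac{m_2}{m_1}\Bigr)\le M(m_1).
\end{equation*}
The first inequality is an equality if $\xi$ takes only one nonzero value.
\item[\textup{(ii)}] Let $k\ge1$ be an integer. Let $\xi_k$ be a random
variable with at most $k$ values, all in $[0,1]$, such that $\E\xi_k^j=m_j$
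for $j=1,\dots,2k-1$. Then $\E M(\xi)\le\E M(\xi_k)$.
\end{enumerate}
\end{corollary}

A variable $\xi_k$ as in (ii) always exists, by Gaussian quadrature, and
every distribution on $[0,1]$ is that of $\xi$ for some pair $(X,U)$. So, the
first bound in (i) and the bound in (ii) are the best possible in terms of
the moments they use, and the extremal distributions do not depend on $\ep$.

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
By \eqref{eq:M=}, it suffices to compare the moments of each order $n\ge2$.
Jensen's inequality for the probability measure $\xi\,d\mathsf P/m_1$ gives
$m_n\ge m_1(m_2/m_1)^{n-1}$, with equality if $\xi$ takes only one nonzero
value. Also, $m_2/m_1\ge m_1$. This proves (i).

For (ii), let $h$ be the polynomial of least degree that agrees with $c^n$,
together with its first derivative, at the values of $\xi_k$. Then
$\deg h\le2k-1$, and the remainder formula for Hermite interpolation shows
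that $c^n\ge h(c)$ on $[0,1]$. Hence
$m_n\ge\E h(\xi)=\E h(\xi_k)=\E\xi_k^n$.
\end{proof}

\paragraph{Use of AI tools.}
The arguments and the text of this note were produced by an AI system. No
step relies on machine computation, and the numerical inequalities used can be
checked by hand.

\end{document}
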